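# Characteristic Sets of 3-Letter Rigid Grammars Can Be Exponentially Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite subset of a rigid categorial language is *characteristic* if every rigid grammar over the same alphabet that generates the subset generates the whole language. Seginer found that over two letters a well-chosen pair of strings settles the language. We ask how many strings are needed over larger alphabets. For every $m$ we give a 3-letter rigid grammar of size $O(m)$, with a regular language, all of whose characteristic sets have at least $2^m$ strings. Over any fixed alphabet of three or more letters, the worst case is $2^{\Theta(\ell)}$ strings, where $\ell$ is the least total length of a sample whose letter counts span those of the language. In terms of the size $s$ of the grammar, with repeated types counted once, the worst case is $2^{2^{\Theta(s)}}$ over any fixed alphabet of five or more letters. It also follows that distribution-free learning of 3-letter rigid grammars from positive examples alone, with both kinds of error controlled, needs exponentially many examples.

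## 1 Introduction

Rigid categorial grammars, which assign one type to each letter, can be identified in the limit from strings. This was proved by Kanazawa [5], who showed that their languages over a fixed alphabet have finite elasticity. One consequence is that every such language $L$ contains a finite set of strings which no rigid grammar can generate without generating all of $L$. Following Angluin [1], we call such a set *characteristic*. A learner who has seen it has nothing left to guess, since $L$ is the least language that fits the data.

For two letters, Seginer [9] gave a learner which works out all the grammars that fit its input. He observed that for each language a suitable pair of strings leads it to the right answer at once, however large the grammar is. This suggests a question. Is the number of strings that must be shown governed by the number of letters? One might expect three strings to do for three letters, or at worst some other constant.

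Other work on learning these grammars from strings has dealt with running time. Costa Florêncio [3] proved that consistent learning is NP-hard when the alphabet is unbounded, and Costa Florêncio and Fernau [4] studied the parameterized complexity of related problems. Vishnikin and Okhotin [10] showed that rigid grammars can encode every context-free language, over an alphabet that depends on the language. We know of no earlier bounds on the number of strings in a characteristic set beyond two letters.

The answer turns out to be as bad as it can be. We give a 3-letter language that falls into $2^m$ classes, each of which can be left out, on its own, by a 3-letter rigid grammar of size $O(m)$. A characteristic set must therefore visit every class. The language is regular, and its grammar has size $O(m)$ and uses only forward slashes. The rival grammars are all built on a single one of Seginer's 2-letter loops. We also prove upper bounds which show that exponential growth, and in terms of grammar size doubly exponential growth, is the worst that can happen. No assumption from complexity theory is involved.

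The lower bounds concern the evidence needed for certainty, and learning from random positive examples. They do not exclude a learner in Gold's sense which guesses correctly after few strings because of a built-in preference.

Section 2 fixes notation and shows what letter counts determine over an arbitrary alphabet. Section 3 starts with the 2-letter loop, builds the 3-letter grammars on it, and then turns to the upper bounds and to five letters.

## 2 Functor Paths and Letter Counts

Types are built from primitive types, among them the distinguished type $t$, by the operations $R/T$ and $T\backslash R$. In both of these *functor types*, $T$ is the *argument* and $R$ is the *result*. A string of type $R/T$ followed by a string of type $T$ has type $R$. So does a string of type $T$ followed by a string of type $T\backslash R$. A *rigid grammar* $G$ assigns one type to each letter, and $L(G)$ is the set of strings of type $t$. A *derivation* is the binary tree of these applications, with its nodes labeled by types.

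The *size* of $G$ is the number of letters plus the number of distinct types that occur in the assignment, including those inside other types. This corresponds to the graph representation of [9], in which each type is drawn once. We abbreviate

$$R/\langle T_1T_2\cdots T_j\rangle=(\cdots((R/T_j)/T_{j-1})\cdots)/T_1 .$$

This type takes strings of types $T_1,\dots,T_j$ on its right, in that order, and yields $R$.

Let $L$ be a rigid language over an alphabet $\Sigma$. A finite set $D\subseteq L$ is *characteristic* for $L$ if $D\subseteq L(H)$ implies $L\subseteq L(H)$ for every rigid grammar $H$ over $\Sigma$. We write $\chi(L)$ for the least number of strings in such a set.

### 2.1 Reading Strings off Functor Paths

The *functor path* of a letter $c$ is the sequence $c^{(0)},c^{(1)},\dots$, where $c^{(0)}$ is the type of $c$ and $c^{(i+1)}$ is the result of $c^{(i)}$. It ends at a primitive type. The types on a path get shorter, so they are distinct. Two paths that meet coincide from there on. In particular, paths that end in different primitive types are disjoint.

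Starting at any node of a derivation and always moving to the functor daughter, we reach a letter, the *head* of the node. This gives the following description, which we use to read off the languages of our grammars.

> A string has type $T$ if and only if $T=c^{(i)}$ for some letter $c$ and some $i$, and the string is obtained from $c$ by attaching in turn strings whose types are the arguments of $c^{(0)},\dots,c^{(i-1)}$, each on the side given by the slash.

Thus, if $T$ is the type of $c$ and lies on no other path, then $c$ is the only string of type $T$. A type with argument $T$ then asks for the letter $c$ itself.

### 2.2 What Letter Counts Determine

Over $n$ letters, the *letter count* $[w]\in\mathbb Q^n$ lists how often each letter occurs in $w$. Seginer recovers the edge structure of a 2-letter graph from letter counts. Over any alphabet, letter counts still tell how often each functor type is applied. The argument is in the spirit of van Benthem's count invariants [2], and of Yokomori's use of linear equations for very simple grammars [11].

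**Lemma 1.** *Let $H$ be a rigid grammar and $F$ a functor type. There is a linear form $\lambda_F$ such that, in every derivation of a string $w\in L(H)$, exactly $\lambda_F([w])$ applications have a functor of type $F$.*

*Proof.* If $F$ does not occur in $H$, take $\lambda_F=0$. Otherwise let $n_F$ be the number of these applications. A node labeled $F$ is either a leaf or the result of an application. It is not the root, so it is used either as a functor or as an argument. Counting such nodes in both ways gives

$$n_F=\#\{\text{letters of } w \text{ with type } F\}+\sum_{F'\text{ has result }F}n_{F'}-\sum_{F'\text{ has argument }F}n_{F'} .$$

Every $F'$ in these sums is longer than $F$. The claim follows by downward induction on the length of $F$. ∎

We call $D\subseteq L$ *spanning* if the letter counts of $D$ span the same subspace of $\mathbb Q^n$ as those of $L$. Let $\ell(L)$ be the least total length of the strings in a spanning set. A spanning set of least total length has at most $n$ strings.

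**Lemma 2.** *If $G$ has size $s$, then $\ell(L(G))\le s(s+1)2^{s-1}$.*

*Proof.* Let $L=L(G)$ be nonempty, and consider the types that occur in derivations of its strings. There are at most $s$ of them. For each such type $T$, let $w_T$ be a shortest string of type $T$. No type is repeated on a branch of its derivation, so $|w_T|\le 2^{s-1}$.

Next take a branch that leads from the root of some derivation to a node labeled $T$, and shorten it until no type is repeated on it. Replace each subtree beside the branch by the string $w_{T'}$ of the same type. This gives strings $u_T,v_T$ of total length at most $(s-1)2^{s-1}$ such that $u_Tyv_T\in L$ for every $y$ of type $T$.

Each node of a derivation forms a type $T$ either from a letter $c$ or from two daughters with types $T',T''$, read from left to right. Put $y=c$ or $y=w_{T'}w_{T''}$ accordingly. The strings $u_Tyv_T$ and $u_Tw_Tv_T$ are in $L$ and have length at most $(s+1)2^{s-1}$. Their letter counts differ by $[y]-[w_T]$.

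Summed over all the nodes of a derivation of $w$, these differences telescope to $[w]-[w_t]$. Hence these short strings, together with $w_t$, form a spanning set. We can keep at most $n\le s$ of them. ∎

## 3 Counting the Strings in a Characteristic Set

To prove that $\chi(L)$ is large we need many *rivals*: rigid grammars which miss part of $L$, chosen so that no string exposes more than one of them. Our rivals differ only in the type of one letter $f$. They share the types of the other two letters, and we begin with these.

### 3.1 A Loop of Length Five

Let $X$ be a primitive type, and assign

$$a\mapsto X,\qquad b\mapsto B'=\bigl(X\backslash(X\backslash(X\backslash X))\bigr)/\langle XX\rangle .$$

In the terms of [9], this is a loop with three backslashes and two forward slashes. Only $b$ has type $B'$. The strings of type $X$, which we call *$X$-strings*, are $a$ and the strings $s_1s_2s_3\,b\,s_4s_5$ in which each $s_i$ is an $X$-string.

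The *height* of $u\in\{a,b\}^*$ is $h(u)=\#_a(u)-4\,\#_b(u)$, where $\#_a$ and $\#_b$ count the two letters. The *level* of an occurrence of $b$ in $u$ is the height of the prefix that ends with this occurrence.

**Lemma 3.**

1. *Every $X$-string has height $1$.*
2. *No concatenation of $X$-strings begins with $a^2b$.*
3. *If every $b$ in $ub$ has level $-1$, $0$ or $1$, then $u$ is a concatenation of $h(u)$ $X$-strings.*

*Proof.* Part 1 is immediate by induction. Induction also shows that every $X$-string other than $a$ begins with $a^3$, which gives part 2.

For part 3 we use induction on the number of $b$'s in $u$. If there are none, there is nothing to prove. Otherwise $ub$ begins with $a^iba^jb$. The first $b$ has level $i-4\ge-1$, so $i\ge3$. The levels of the first two $b$'s differ by $j-4\ge-2$, so $j\ge2$. Thus the first $b$ lies in a factor $a^3ba^2$ of $u$.

Replace this factor by $a$. The height of $u$ and the levels of the remaining $b$'s do not change. By induction the new string is a concatenation of $h(u)$ $X$-strings. Replacing an $a$ in an $X$-string by $a^3ba^2$ gives an $X$-string, so the same is true of $u$. ∎

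### 3.2 Adding a Third Letter

**Theorem 1.** *For every $m\ge1$ there is a rigid grammar $G_m$ over $\{a,b,f\}$ with the following properties.*

1. *$G_m$ has size $O(m)$ and uses only forward slashes. Its language $L_m$ is regular, and $\ell(L_m)\le 60m+15$.*
2. *$L_m$ is partitioned into $2^m$ classes, each containing a string of length at most $35m+5$.*
3. *For each class there is a rigid grammar over $\{a,b,f\}$, of size $O(m)$, which generates no string of that class and every string of all the other classes.*

*Consequently $\chi(L_m)\ge2^m$.*

The last statement follows from the others. If $D\subseteq L_m$ avoids some class, then the grammar for that class generates $D$ but not all of $L_m$. We construct the grammars in turn.

**The Target Grammar.** Let $Z$ be a primitive type, and assign

$$a\mapsto A=Z/(Z/Z),\qquad b\mapsto B=(Z/Z)/\langle AAAA\rangle .$$

The paths of $a$ and $b$ meet only at $Z$. So only $a$ has type $A$, only $b$ has type $B$, and only $\sigma=ba^4$ has type $Z/Z$. The strings of type $Z$ are $\sigma^ea\sigma$ for $e\ge0$. Put

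$$p=a^5ba^2,\qquad q=aba^2ba^6ba^3b .$$

Let $\Pi$ be the sequence of 25 types obtained from $pZq$ by writing $A$ for $a$ and $B$ for $b$. We complete $G_m$ by assigning

$$f\mapsto t/\langle \Pi^m AAAA\rangle .$$

The path of $f$ ends in $t$, so it meets neither of the other two.

A string matching $\Pi$ has the form $p\,\sigma^ea\sigma\,q$. Regrouping its letters gives $C_eU$, where $C_e$ and $U$ are as follows.

| segment | string | levels of its $b$'s |
|---|---|---|
| $C_0$ | $a^5b\;a^3b$ | $1,\ 0$ |
| $C_e$, $e>0$ | $a^5b\;a^2b\;(a^4b)^{e-1}\;a^5b$ | $1,\ -1$ ($e$ times)$,\ 0$ |
| $U$ | $a^5b\;a^2b\;a^6b\;a^3b$ | $1,\ -1,\ 1,\ 0$ |

Hence $L_m$ consists of the strings

$$w=f\;C_{e_1}U\;C_{e_2}U\cdots C_{e_m}U\;a^4,\qquad e_1,\dots,e_m\ge0 .$$

We number the $2m$ *segments* of $w$ from the left, and compute levels in $w$ ignoring the initial $f$. Every segment has height $0$, so the table also gives the levels in $w$. Each segment has exactly one $b$ of level $0$, which is its last letter.

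The string $w$ has length $30m+5+5\sum e_i$, and its letter count is an affine function of $\sum e_i$. Two strings with $\sum e_i=0$ and $\sum e_i=1$ therefore form a spanning set. This proves part 1.

The *signature* of $w$ is the vector $x\in\{1,-1\}^m$ with $x_i=1$ if $e_i=0$ and $x_i=-1$ if $e_i>0$. The classes are the sets of strings with a given signature. Taking all $e_i$ in $\{0,1\}$ proves part 2.

**The Rival Grammars.** Let $v\in\{1,-1\}^m$, and put $v_{m+1}=1$. The grammar $H_v$ assigns to $a$ and $b$ the types $X$ and $B'$ of Sect. 3.1, and assigns

$$f\mapsto t/\langle\,\pi_1\pi_2\cdots\pi_{m+1}\,X^4\,\rangle,\qquad\text{where }\pi_j=X^{4+v_j}\,B'\,X^{4-v_j}\,B' .$$

Its size is $O(m)$.

The grammar $H_v$ generates $w$ exactly when we can choose $2(m+1)$ occurrences of $b$, called *cuts*, so that the *pieces* before, between and after them are concatenations of the prescribed numbers of $X$-strings. By part 1 of Lemma 3, the cuts must have the levels

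$$v_1,\,0,\ \ v_2,\,0,\ \ \dots,\ \ v_{m+1},\,0 .$$

They thus come in $m+1$ pairs. We call the first cut of a pair its *opening* cut and the second its *closing* cut.

**Example 1.** Let $m=1$ and $v_1=1$, so that the cuts must have levels $1,0,1,0$. The strings $fC_0Ua^4$ and $fC_1Ua^4$ both have $b$'s with these levels. In the first string they give a derivation. In the second, the first cut would have to be the first $b$ of $C_1$. The piece after it would begin with $a^2b$, which is impossible. On the other hand, $C_1$ has a $b$ of level $-1$ and $C_0$ does not. So using the loop of $G_m$ spoils one possible cut and creates another.

A segment $U$ can hold a pair of either kind, and a segment $C_e$ can hold a pair of one kind only. There is one pair more than there are segments $U$. Forcing a disjunction by such a shortage is a familiar device in subsequence problems (see Maier [7]).

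**Lemma 4.** *Let $w\in L_m$ have signature $x$. Then $w\in L(H_v)$ if and only if $x_i=v_i$ for some $i\le m$.*

*Proof.* Suppose first that $w\in L(H_v)$ although $x_i\ne v_i$ for all $i\le m$. Every closing cut is the last letter of a segment. The opening cuts therefore lie in different segments, in increasing order. We show by induction on $j$ that the $j$'th opening cut lies in segment $2j$ or later. For $j=m+1$ this is a contradiction, since there are only $2m$ segments.

By the induction hypothesis, or trivially if $j=1$, the $j$'th opening cut lies in segment $2j-1$ or later. Suppose it lies in segment $2j-1$. Then $j\le m$, and this segment is $C_{e_j}$.

- If $v_j=-1$, then $x_j=1$ and $e_j=0$. But $C_0$ has no $b$ of level $-1$.
- If $v_j=1$, then $e_j>0$, and the cut is the first $b$ of $C_{e_j}$. The next $b$ has level $-1$, so it is not the closing cut. The piece after the opening cut thus begins with $a^2b$, contrary to part 2 of Lemma 3.

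This completes the induction.

Conversely, suppose that $x_i=v_i$. Place the $j$'th pair of cuts

- in segment $2j$ if $j<i$,
- in segment $2i-1$ if $j=i$,
- in segment $2j-2$ if $i<j\le m+1$.

These segments are in increasing order, and all of them except segment $2i-1$ are copies of $U$. In each, take the last $b$ of level $v_j$ as the opening cut and the last letter as the closing cut. The opening cut exists in $C_{e_i}$ because $x_i=v_i$.

If $v_j=1$, the piece between the two cuts is $a^3$. If $v_j=-1$, it is $a^5$ or $a^6ba^3=a^3(a^3ba^2)a$. In each case it is a concatenation of $4-v_j$ $X$-strings.

The piece $u$ before the $j$'th opening cut starts at the beginning of a segment. So every $b$ in $ub$ has level $-1$, $0$ or $1$, and $h(u)=4+v_j$. By part 3 of Lemma 3, $u$ is a concatenation of $4+v_j$ $X$-strings. Finally, the last cut ends segment $2m$, and the piece after it is $a^4$. Hence $w\in L(H_v)$. ∎

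By Lemma 4, the strings of $L_m$ that $H_v$ misses are exactly those with signature $-v$. This proves part 3 and completes the proof of Theorem 1. ∎

The theorem holds over any larger alphabet as well, since each further letter can be given a new primitive type in all the grammars.

### 3.3 Learning from Random Strings

Theorem 1 also limits learners that may guess. Consider a learner, possibly randomized, which receives $N$ strings drawn independently from a distribution $P$ on the target language. It returns a hypothesis, which may be any set of strings. A *test string* outside the target language is fixed in advance and is not shown. The learner *succeeds* if its hypothesis has $P$-probability at least $3/4$ and does not contain the test string.

Distribution-free learning from positive examples requires at least this much, since the distribution on negative examples may be concentrated on one string. Learning from one kind of example is studied in [6, 8], and the argument below is the usual one for it.

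**Corollary 1.** *Suppose a learner succeeds with probability at least $1/2$ whenever the target is one of the 3-letter grammars $H_v$ of size $O(m)$, and the test string and all strings in the support of $P$ have length at most $35m+5$. Then $N\ge2^{m-1}-1$.*

*Proof.* Put $M=2^m$ and assume $N<M$. Let $W$ consist of the $M$ strings of $L_m$ with all $e_i\in\{0,1\}$. Choose $v$ uniformly. Let the test string be the one member of $W$ that $H_v$ misses, and let $P$ be uniform on the rest of $W$.

Given the sample, the test string is uniformly distributed over the members of $W$ that were not drawn, and there are at least $M-N$ of these. A hypothesis that can succeed omits at most $1+(M-1)/4$ members of $W$. The probability of success is therefore at most $(M+3)/(4(M-N))$. For this to reach $1/2$ we need $N\ge(M-3)/2$, and $N$ is an integer. ∎

### 3.4 Bounding the Number of Rivals

Infinitely many rigid grammars may generate a given sample. As in the learning algorithms of [5], we sort them by the tree structures they give to the sample. Lemma 1 then shows that a spanning sample leaves only finitely many ways for them to behave on the target language.

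**Theorem 2.** *Let $L$ be a rigid language over $n$ letters, and let $\ell=\ell(L)$. Then*

$$\chi(L)\le n+8^{\ell}(\ell+1)^{n^2}.$$

*Hence, for every fixed $n\ge3$, the largest value of $\chi(L)$ among the languages with $\ell(L)\le\ell$ is $2^{\Theta(\ell)}$.*

*Proof.* We may assume that $L$ is nonempty. Let $D$ be a spanning set of total length $\ell$, so that $|D|\le n$. For a rigid grammar $H$ with $D\subseteq L(H)$, call $L\cap L(H)$ the *trace* of $H$. We show that there are at most $8^\ell(\ell+1)^{n^2}$ traces. This is enough. For each trace other than $L$, add to $D$ one string of $L$ outside that trace. A grammar that generates the enlarged set must then have trace $L$.

Given $H$, fix one derivation for each string of $D$. Let $K$ be the context-free grammar whose rules are the steps that occur in these derivations. Its nonterminals are types and its start symbol is $t$. It has a rule $T\to c$ for each leaf and a rule $T\to T'T''$ for each application. Clearly $L(K)\subseteq L(H)$.

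Now let $w\in L\cap L(H)$. Then $[w]$ is a linear combination of the letter counts of $D$. So every letter of $w$ occurs in $D$. Moreover, if a functor type $F$ is never applied in the chosen derivations, then $\lambda_F$ vanishes on the letter counts of $D$, and hence on $[w]$. By Lemma 1, a derivation of $w$ in $H$ does not apply $F$ either. An application is determined by the type of its functor, so this derivation uses only rules of $K$. Thus the trace of $H$ equals $L\cap L(K)$.

It remains to count the grammars $K$ up to renaming of nonterminals. Such a grammar is determined by two things:

1. the unlabeled trees, with the functor daughter of each application marked;
2. the relation that tells which of their nodes carry the same type.

A string of length $j$ has at most $4^{j-1}$ binary trees, each with $2^{j-1}$ markings. So there are at most $8^\ell$ choices for the first.

The marked trees give, for each node, its head $c$ and its distance $i<\ell$ from the head. The type of the node is $c^{(i)}$. Two nodes with the same head have the same type exactly when their distances agree.

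For two different letters $c,d$, record the pair $(i,j)$ with $i,j<\ell$ and $c^{(i)}=d^{(j)}$ that has the least $i$, or record that there is none. The types on a path are distinct, and paths that meet stay together. So two nodes with types $c^{(i')}$ and $d^{(j')}$ carry the same type exactly when a pair was recorded and $i'-i=j'-j\ge0$. There are at most $\ell^2+1$ possible records for each of the $n(n-1)/2$ pairs of letters. This leaves at most $(\ell+1)^{n^2}$ choices for the relation.

For the last statement of the theorem, the bound is $2^{O(\ell)}$ when $n$ is fixed. Theorem 1 gives the matching lower bound. ∎

### 3.5 Counting in Terms of Grammar Size

Lemma 2 and Theorem 2 give a doubly exponential bound in the size of the grammar. To reach it, we produce the $m$ blocks $C_eU$ with a grammar of size $O(\log m)$. Two further letters suffice, arranged as in a loopless graph of [9] whose two paths take turns as functor and argument.

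**Theorem 3.** *Every rigid grammar $G$ of size $s$ satisfies $\chi(L(G))\le2^{2^{O(s)}}$. For every $r\ge1$ there is a rigid grammar over five letters, of size $r+O(1)$, whose language $L$ has $\chi(L)\ge2^{(3/2)^r}$.*

*Proof.* The upper bound follows from Lemma 2 and Theorem 2, since $n\le s$.

For the lower bound, let $T_r$ and $T_{r+1}$ be new primitive types, and define $T_i=T_{i+2}/T_{i+1}$ for $i=r-1,\dots,0$. Keep the types $A$ and $B$ of $a$ and $b$, and assign

$$c\mapsto T_0/\langle\Pi\rangle,\qquad d\mapsto T_1/\langle\Pi\rangle,\qquad f\mapsto t/\langle T_{r+1}AAAA\rangle .$$

This grammar has size $r+O(1)$.

The path of $c$ passes through the $T_i$ with even index, and the path of $d$ through those with odd index. The paths of $c$, $d$ and $f$ end in three different primitive types, none of which is $Z$. So the strings of type $T_0$ are $cC_eU$, and those of type $T_1$ are $dC_eU$. A string of type $T_{i+2}$ is a string of type $T_i$ followed by one of type $T_{i+1}$.

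The strings of type $T_{r+1}$ therefore consist of $m$ blocks, where $m$ is a Fibonacci number with $m\ge(3/2)^r$. The language is

$$L=\{\,f\;g_1C_{e_1}U\;g_2C_{e_2}U\cdots g_mC_{e_m}U\;a^4\mid e_1,\dots,e_m\ge0\,\}$$

for a fixed sequence $g_1,\dots,g_m$ of letters from $\{c,d\}$.

Extend each rival $H_v$ by assigning $X/X$ to both $c$ and $d$. The only change is that $cy$ and $dy$ now have type $X$ whenever $y$ does. Deleting all $c$'s and $d$'s from a string of type $X$ leaves an $X$-string. Conversely, inserting $c$ or $d$ directly before an $a$ in a string of type $X$ gives a string of type $X$.

In $L$, every $g_i$ stands directly before an $a$. So the extended rival generates a string of $L$ exactly when $H_v$ generates the string with the $g_i$ deleted. By Lemma 4, a characteristic set for $L$ must contain a string of each of the $2^m$ signatures. ∎

### 3.6 The Lengths of the Strings

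Theorem 2 bounds the number of strings and says nothing about their lengths. When the alphabet may grow, this cannot be remedied.

We use the main result of Vishnikin and Okhotin [10]. From a context-free grammar for a language $Q\subseteq\{0,1\}^+$ they construct an assignment of one type to each letter of an alphabet $\Omega$, a type $S$, and a nonerasing homomorphism $g$ from $\{0,1\}^*$ to $\Omega^*$. These satisfy, for all nonempty $w$, that $w\in Q$ if and only if $g(w)$ has type $S$. The following is a direct consequence.

**Proposition 1.** *There is no computable function $\beta$ such that the language of every rigid grammar of size $s$, over any alphabet, has a characteristic set of strings of length at most $\beta(s)$.*

*Proof.* Give each position of $g(0)$ and $g(1)$ a letter of its own, with the type of the letter it replaces. Add a letter $f$ of type $t/S$, where the distinguished type $t$ is new. Call the resulting rigid grammar $H$, and keep the name $g$ for the renamed homomorphism. Then $fg(w)\in L(H)$ if and only if $w\in Q$.

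The language $L=f\,g(\{0,1\}^+)$ has a rigid grammar $G$ over the same alphabet. Assign $t/(t\backslash t)$ to $f$. In each of $g(0)$ and $g(1)$, give every letter after the first a primitive type of its own. Let the first letter take these as arguments on its right, with result $t\backslash t$.

Now $Q=\{0,1\}^+$ if and only if $L\subseteq L(H)$. Given $\beta$, we could decide this inclusion by testing the strings of $L$ of length at most $\beta(s)$, where $s$ is the size of $G$. But it is undecidable whether a context-free grammar generates $\{0,1\}^+$. ∎

## 4 Conclusion

The pair of strings that settles a 2-letter rigid grammar has no counterpart over three letters. There the number of strings needed can be exponential in the size of the grammar, even when the target has a single loop and only forward slashes. The third letter is used just once in each string. Its role in the rivals is to say where a 2-letter string is to be cut, and a loop with slashes in both directions leaves enough freedom in the cutting to single out any one of $2^m$ classes.

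Three questions remain open. In terms of grammar size, the worst case over three or four letters is only known to lie between $2^{\Omega(s)}$ and $2^{2^{O(s)}}$. Our rivals need both slashes, and we do not know how large characteristic sets must be when all grammars are restricted to one. Finally, our rivals are not sublanguages of the target. We have not determined whether a number of strings depending only on the alphabet always suffices to exclude every *proper rigid sublanguage*, which is the least a learner in Gold's sense requires.
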